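# ℓ¹-Analysis Minimization and Limited Independence: How Much Randomness Does Recovery Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genzel, Kutyniok, and März proved that the ℓ¹-analysis basis pursuit recovers a signal from independent Gaussian measurements once their number exceeds an explicit sampling-rate function. We show that almost all of this randomness is superfluous. For every analysis operator of size $N\times n$ and every signal outside its kernel, the guarantee persists, up to a factor $1+\varepsilon$, for any sensing matrix that shares its first few moments with a Gaussian matrix. A converse shows that the location of the phase transition is preserved as well. For fixed $\varepsilon$ and at least logarithmically many measurements, moments up to order $O(\log(N+n)\cdot(\log\log(N+n))^3)$ suffice, which is optimal up to the doubly logarithmic factor. Neither independence nor any assumption on the coherence or conditioning of the operator is required. As consequences, polylogarithmically many random bits achieve the Gaussian sampling rate, and a provably accurate sampling-rate function can be computed deterministically in quasi-polynomial time.

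## 1 Introduction

Since the works of Candès, Romberg, Tao, and Donoho [CRT06, Don06], random matrices have been the standard tool for acquiring a structured signal $x^*\in\mathbb R^n$ from few linear measurements
$$y=Ax^*,\qquad A\in\mathbb R^{m\times n}.$$
In many applications, the structure becomes visible only after applying an *analysis operator* $\Psi\in\mathbb R^{N\times n}$, such as a redundant wavelet transform or a discrete gradient. The signal is then estimated by the *analysis basis pursuit*
$$\min_{x\in\mathbb R^n}\|\Psi x\|_1\quad\text{subject to}\quad Ax=y. \tag{BP}$$

Genzel, Kutyniok, and März [GKM21] introduced a sampling-rate function $\mathcal M(\Psi,x^*)$, given by a closed formula in the Gram matrix of $\Psi$ and the signs of $\Psi x^*$. Their main theorem [GKM21, Thm. 2.5] assumes that $A$ has independent standard Gaussian entries and that $x^*\notin\ker\Psi$. It states that (BP) recovers $x^*$ with probability at least $1-e^{-u^2/2}$ whenever
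$$m>\big(\sqrt{\mathcal M(\Psi,x^*)}+u\big)^2+1. \tag{1.1}$$

### 1.1 Does Independence Explain the Phase Transition of the Analysis Basis Pursuit?

Much of the value of (1.1) lies in its leading constant $1$, which makes it a prediction for the phase transition. The extension to independent sub-Gaussian rows in [GKM21, Thm. 2.8] loses this constant, and dependent rows are left as an open problem in [GKM21, Sec. 5.2].

The difficulty is that the proof controls $A$ on all descent directions simultaneously. Such uniform control ordinarily rests on exponentially strong concentration, which a small number of moments cannot supply.

> *Is the sampling rate of (BP) a consequence of full independence, or is it already determined by the low-order moments of the sensing matrix?*

We divide this question into three parts.

- **(Q1)** *Sampling rate.* Do success and failure occur at the Gaussian threshold under moment assumptions alone?
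- **(Q2)** *Optimality.* How many moments are needed?
- **(Q3)** *Derandomization.* How much randomness is needed to attain the threshold, or to compute it?

### 1.2 Main Contributions and Overview

Our main result, Theorem 2.2, answers (Q1) affirmatively for all operators and signals covered by (1.1), and it contains (1.1) as a special case. Proposition 2.3 shows that its moment requirement is nearly optimal, which addresses (Q2). Section 3 is devoted to (Q3). Earlier work is discussed in Section 4 and open problems in Section 5. All proofs are given in Section 6 and Appendix A.

The main technical step is to construct certificates of success and of failure that are low-degree polynomials in the entries of $A$. Their validity can be checked by computing expectations of other low-degree polynomials, so it carries over to every matrix with the right moments.

### 1.3 General Notation

1. We write $|\cdot|$ for the Euclidean norm of a vector, matrix, or tensor, and $[a]_\pm=\max\{\pm a,0\}$. The polar of a cone $K$ is $K^\circ=\{z:\langle z,h\rangle\le0\ \text{for all }h\in K\}$.
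2. The symbols $g$ and $G$ denote standard Gaussian vectors and matrices. For a function $z$ with values in a finite-dimensional Euclidean space, $\|z\|_{L^p}$ is the $L^p$-norm of $|z|$ under the standard Gaussian measure, and $\|z\|_\infty=\sup|z|$. All functions are Borel measurable.
3. The letter $C$ denotes a numerical constant that may change from line to line.

## 2 Main Results

### 2.1 Model Setup and Notation

**Model 2.1 (Dominated measurements).** Let $k\in\mathbb N$ and $\Lambda\ge1$. We observe $y=Ax^*$, where the random matrix $A\in\mathbb R^{m\times n}$ is *$(k,\Lambda)$-dominated*. This means that
$$\mathbb E[q(A)^2]\le\Lambda\cdot\mathbb E[q(G)^2]$$
for every real polynomial $q$ of degree at most $k$ in the $mn$ entries.

The model holds with $\Lambda=1$ whenever the mixed moments of $A$ and $G$ agree up to order $2k$. An example is a matrix whose standard Gaussian entries are only $2k$-wise independent. In general, the entries may be discrete or heavy-tailed, and no two rows need to be independent.

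Let $\psi_1,\dots,\psi_N$ be the rows of $\Psi$ and let $x^*\notin\ker\Psi$. We denote the cosupport by $\mathcal S^c=\{i:\langle\psi_i,x^*\rangle=0\}$ and set $v=\Psi^{\mathsf T}\operatorname{sign}(\Psi x^*)$. The directional derivative of $\|\Psi\cdot\|_1$ at $x^*$ and the associated descent cone are
$$D(h)=\langle v,h\rangle+\sum_{i\in\mathcal S^c}|\langle\psi_i,h\rangle|,\qquad K=\{h:D(h)\le0\}.$$
The *conic mean width* is $w=\mathbb E\max_{h\in K,\,|h|=1}\langle g,h\rangle$. The only property of $\mathcal M$ needed for our main theorem is [GKM21, Thm. 6.8]:
$$w^2\le\mathcal M(\Psi,x^*). \tag{2.1}$$

### 2.2 Exact Recovery and Its Converse

**Theorem 2.2 (Phase transition from few moments).** *There is a numerical constant $C$ such that the following holds. Assume Model 2.1, let $\Psi\in\mathbb R^{N\times n}$ be an analysis operator with $x^*\notin\ker\Psi$, and let $u>0$ and $\varepsilon,\zeta\in(0,\frac12]$. Suppose that*
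$$k\ge C\,\varepsilon^{-3}\Big(1+\frac{\ell}{m}\Big)^{3/2}\ell\,\log^3\ell,\qquad\text{where}\quad\ell=\log\frac{\Lambda(N+n+m)}{\varepsilon\zeta}. \tag{2.2}$$
*Then each of the following holds with probability at least $1-\Lambda e^{-u^2/2}-\zeta$.*

*(i) If $m\ge(1+\varepsilon)^2(w+u)^2+1$, then $x^*$ is the unique solution of (BP). In particular, this is the case if*
$$m\ge(1+\varepsilon)^2\big(\sqrt{\mathcal M(\Psi,x^*)}+u\big)^2+1.$$

*(ii) If $\sqrt m\le(1-\varepsilon)w-u$, then $x^*$ is not a solution of (BP).*

A Gaussian matrix is $(k,1)$-dominated for every $k$. Letting $\varepsilon,\zeta\to0$ therefore gives back (1.1), including its probability bound.

The operator enters (2.2) only through its dimensions, so it may be arbitrarily coherent, ill-conditioned, or rank-deficient. Moreover, the error in the sampling rate is multiplicative. The theorem thus locates the transition also in the strongly undersampled regime $1\ll w^2\ll n$.

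### 2.3 Near-Optimality of the Number of Moments

For fixed $\varepsilon$ and $m\ge\ell$, condition (2.2) asks for $k$ of order $\ell\log^3\ell$. A logarithmic order is necessary even for the identity operator and any constant oversampling factor. Recall that $\mathcal M(I_n,e_1)\le2\log n+2$ [GKM21, Prop. 2.7].

**Proposition 2.3.** *For every $\alpha>0$ there is $c>0$ such that the following holds for all large $n$. Let $m=\lceil\alpha\log n\rceil$ and $k=\lfloor c\log n\rfloor$. Then there is a $(k,1)$-dominated matrix for which, with probability at least $1-n^{-1/2}$, the signal $x^*=e_1$ is not the unique solution of (BP) with $\Psi=I_n$.*

## 3 Applications

### 3.1 Sensing Matrices From Few Random Bits

**Corollary 3.1.** *For all $m,n,k$, there is an explicit $(k,2)$-dominated matrix with rational entries that is generated from $O(k\log(2kmn))$ random bits. Each entry can be computed from these bits in time polynomial in $k$ and $\log(2mn)$.*

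*In particular, for fixed $\varepsilon$, $\zeta=1/(N+n)$, and $\log(N+n)\le m\le n$, the conclusions of Theorem 2.2 hold with $\Lambda=2$ for a matrix generated from*
$$O\big(\log^2(N+n)\cdot(\log\log(N+n))^3\big)$$
*random bits.*

The construction depends on $\Psi$ and $x^*$ only through the dimensions.

### 3.2 A Provably Accurate Sampling-Rate Function

The bound (2.1) can be far from tight. For finite differences in one dimension and a signal with a single jump in the middle, the formula of [GKM21] gives $\mathcal M\ge n-2(n-2)^2/(3n-8)\ge n/3$, whereas $w^2\le C\log^2n$ by [GMS22]. Since Theorem 2.2 is two-sided, running through all matrices of Corollary 3.1 gives a deterministic prediction without such a gap.

**Corollary 3.2.** *Fix $\varepsilon\in(0,\frac12]$. Given rational $\Psi$ and $x^*\notin\ker\Psi$, a deterministic algorithm computes a number $\mathcal M_\varepsilon(\Psi,x^*)$ with*
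$$w\le\sqrt{\mathcal M_\varepsilon(\Psi,x^*)}\le(1+4\varepsilon)\,w+18.$$
*Its running time is $\exp(O(\log^4(N+n)))$ times a polynomial in the input length.*

## 4 Related Literature

### 4.1 Gaussian Sampling-Rate Bounds

The sufficiency of about $w^2$ Gaussian measurements follows from Gordon's theorem [Gor88, CRPW12], and their necessity was shown in [ALMT14]. Explicit bounds on $w$ for analysis operators appear in [KRZ15, GKM21], and for total variation in [GMS22]. Theorem 2.2 makes each of these bounds available under Model 2.1.

### 4.2 Universality and Limited Independence

The universality of phase transitions was observed empirically in [DT09]. The closest general theorem is due to Oymak and Tropp [OT18]. It covers arbitrary convex cones, but it requires independent entries and locates the transition up to an error $o(n)$. Matrices with dependent entries are treated in [DSL24] for separable regularizers in the proportional regime, and in [Proj26] for the ordinary basis pursuit. The structured embeddings of [ORS18] apply to all cones, at the price of a factor $C\log^4n$ in the sampling rate, and they use $n$ independent signs.

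Limited independence is known to suffice for embedding linear subspaces [NN13], where traces of matrix powers serve as polynomial tests. We are not aware of an earlier result that derives the sharp threshold of (BP) from polylogarithmically many moments, even for $\Psi=I_n$.

### 4.3 Low-Degree Approximation

The principle that small convex programs can be simulated by low-degree polynomials comes from the theory of extended formulations [LRS15, HKP+17]. Our Lemma 6.4 is a Gaussian counterpart of recent factorization results on the Boolean cube [KL26, Exp26]. In particular, the strategy of writing a smoothed non-negative function as the square of a vector-valued function that is itself still smoothed, plus a small non-negative remainder, is taken from [Exp26].

The complex-analytic argument behind Lemma 6.3 follows [MN14, EI20]. The residual correction in Step 1 below is reminiscent of the golfing scheme [Gro11], but it uses no fresh measurements. Deterministic approximation was studied for Gaussian suprema over finite sets in [Mek15], and for polytope volumes in [Vol26], which also combines Gaussian averaging with polynomials.

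## 5 Discussion and Outlook

For the polyhedral cones arising in (BP), the phase transition is determined by a nearly logarithmic number of moments. Three limitations suggest further work.

- *Sharper bounds.* We do not know whether the factor $\log^3\ell$ in (2.2) can be removed, or what the optimal dependence on $\varepsilon$ is. Our constants are too large for practical use.
- *Noise.* Our results concern exact recovery. They do not extend the stable and robust guarantee of [GKM21, Thm. 2.8].
- *Other reference laws.* Model 2.1 does not contain the sub-Gaussian model. It would be interesting to treat $k$-wise independent signs.

## 6 Proofs of Main Results

Subsection 6.1 formulates a surjectivity statement for cones, from which Theorem 2.2 is deduced in Subsection 6.2. This statement is proved in Subsection 6.3, using three lemmas whose proofs are deferred to Appendix A. Subsection 6.4 contains the remaining proofs.

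### 6.1 Conic Surjectivity and Gaussian Mean Width

We treat success and failure together, using two configurations of a matrix $B$ and cones $X,Y$:
$$\text{(S)}\quad B=A^{\mathsf T},\ X=\mathbb R^m,\ Y=K^\circ;\qquad\qquad\text{(F)}\quad B=A,\ X=K,\ Y=\{0\}.$$
We write $\mathbf B$ for the random matrix obtained in this way from Model 2.1, and $B$ for a matrix variable. The Gaussian matrix $G$ has the same shape. Define
$$\varrho(B)=\min_{\xi\in Y^\circ,\,|\xi|=1}\ \max_{x\in X,\,|x|\le1}\langle\xi,Bx\rangle,\qquad\|B\|_K=\max_{h\in K,\,|h|=1}|Ah|,\qquad W=\sqrt m+w,$$
where $A$ stands for $B^{\mathsf T}$ in (S) and for $B$ in (F). The function $\varrho$ is non-negative and positively homogeneous, and
$$|\varrho(B)-\varrho(B')|\le\|B-B'\|_K\le|B-B'|. \tag{6.1}$$

By the separation theorem, the closed convex set $B\{x\in X:|x|\le1\}+Y$ contains the ball of radius $\varrho(B)$. Hence, if $\varrho(B)>0$, every vector $r$ can be written as
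$$r=Bx+y\quad\text{with}\quad x\in X,\quad y\in Y,\quad|x|\le|r|/\varrho(B). \tag{6.2}$$
We always select the unique $x$ of minimal norm. It is a semialgebraic, and thus Borel, function of $(B,r)$.

Gordon's inequalities [Gor85, Gor88], applied to the unit vectors of $K$, give
$$\mathbb E\|G\|_K\le W,\qquad\mathbb E\varrho(G)\ge\begin{cases}\sqrt{m-1}-w&\text{in (S)},\\ w-\sqrt m&\text{in (F)}.\end{cases} \tag{6.3}$$
We also use Gaussian concentration: a $1$-Lipschitz function of $G$ exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.

**Theorem 6.1.** *Assume Model 2.1 and (2.2). In either configuration, set $\eta=\varepsilon/6$ and $p=\mathbb P[\varrho(G)<\eta W]$. Then $\mathbf BX+Y$ is the whole space with probability at least $1-\Lambda p-\zeta$.*

### 6.2 Proof of Theorem 2.2

(i) We use (S). The hypothesis gives $m\ge2$, $W\le2\sqrt m$, and
$$\sqrt{m-1}-w-u\ge\tfrac{\varepsilon}{1+\varepsilon}\sqrt{m-1}\ge\tfrac\varepsilon3\sqrt m\ge\eta W.$$
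By (6.1), (6.3), and concentration, $p\le e^{-u^2/2}$. On the event of Theorem 6.1, every $h\in K\cap\ker A$ has the form $h=A^{\mathsf T}x+z$ with $z\in K^\circ$. Thus $|h|^2=\langle h,z\rangle\le0$. Hence $K\cap\ker A=\{0\}$, and $x^*$ is the unique solution. The second assertion follows from (2.1).

(ii) We use (F). Here $W\le2w$ and $w-\sqrt m-u\ge\varepsilon w\ge\eta W$, so again $p\le e^{-u^2/2}$. On the event of Theorem 6.1, there is $h\in K$ with $Ah=Ax^*$. Then $h-x^*\in\ker A$ and
$$D(h-x^*)\le D(h)+D(-x^*)\le-\|\Psi x^*\|_1<0.$$
A small step in this direction remains feasible and strictly decreases the objective. ∎

### 6.3 Proof of Theorem 6.1 (Constructing Polynomial Certificates)

Let $H_tz(B)=\mathbb E\,z(B+\sqrt t\,G)$ be the heat semigroup. If $z$ takes values in a closed convex set, then so does $H_tz$. For bounded $z$, Parseval's identity for the Hermite expansion of $z(B+\sqrt t\,\cdot)$ reads
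$$H_t|z|^2=\sum_{i\ge0}\frac{t^i}{i!}\,|\nabla^iH_tz|^2. \tag{6.4}$$
With a sufficiently large numerical constant $C_0$, we fix
$$M=2(N+n+m),\qquad J=\lceil C_0\ell\rceil,\qquad\theta=e^{-J},\qquad t=\frac{\eta^2W^2}{10^4(W^2+J)},$$
as well as $R=2M+4\sqrt J$ and $\Gamma=5R/\eta$.

#### Step 1: A smooth approximate solution.

For a vector field $z$ with values in the ambient space of $X$, put $(\operatorname{div}z)_i=\sum_l\partial z_l/\partial B_{il}$. Differentiating the Gaussian kernel gives
$$H_\tau(Bx)=B\,H_\tau x+\tau\operatorname{div}H_\tau x \tag{6.5}$$
for bounded $x$, where $Bx$ denotes the map $B\mapsto Bx(B)$. Smoothing a solution of (6.2) therefore creates a residual. The next lemma controls it.

**Lemma 6.2.** *If $x$ is bounded and takes values in $X$, then for all $\tau,s>0$,*
$$H_\tau|\operatorname{div}H_sx|^2\le34\Big(\frac{W^2}{\tau}+\frac1s\Big)H_{\tau+s}|x|^2.$$

Set $s=t/J$ and $t_j=2t-js$ for $0\le j\le J$, and define
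$$\mathcal E=\{\varrho\ge\eta W\},\qquad\mathcal G=\{\varrho\ge\eta W/2,\ |B|\le R\},\qquad\chi=H_{2t}\mathbf 1_{\mathcal E}.$$
Fix a unit vector $b$ in the ambient space of $Y$ and let $r_0=\mathbf 1_{\mathcal E}\,b$. Given $r_j$, use (6.2) to choose functions $x_j\in X$ and $y_j\in Y$ that vanish outside $\mathcal G$ and satisfy
$$Bx_j+y_j=\mathbf 1_{\mathcal G}\,r_j,\qquad|x_j|\le\frac{2|r_j|}{\eta W},\qquad|y_j|\le\frac{3R}{\eta}|r_j|.$$
Then put $r_{j+1}=(t+t_j)\operatorname{div}H_sx_j$. By induction, all these functions are bounded. Lemma 6.2 with $\tau=t_{j+1}\ge t$ yields
$$H_{t_{j+1}}|r_{j+1}|^2\le9t^2\cdot\frac{34(W^2+J)}{t}\cdot\frac{4}{\eta^2W^2}\,H_{t_j}|r_j|^2\le e^{-2}H_{t_j}|r_j|^2.$$
Consequently,
$$H_{t_j}|r_j|^2\le e^{-2j}\chi\le e^{-2j}. \tag{6.6}$$
By Jensen's inequality, the functions
$$x=\sum_{j<J}H_{t_j}x_j\in X,\qquad y=\sum_{j<J}H_{t_j}y_j\in Y$$
satisfy $\|x\|_\infty,\|y\|_\infty\le\Gamma$.

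From (6.5), we obtain
$$H_{t+t_j}(\mathbf 1_{\mathcal G}r_j)=B\,H_{t+t_j}x_j+H_{t+t_j}y_j+H_{t+t_{j+1}}r_{j+1}.$$
Summing over $j<J$ gives
$$(H_t\chi)\,b-B\,H_tx-H_ty=H_{t+t_J}r_J+\sum_{j<J}H_{t+t_j}(\mathbf 1_{\mathcal G^c}r_j). \tag{6.7}$$
The first term on the right has norm at most $\theta$, by (6.6). For the others, the Cauchy–Schwarz inequality and (6.6) give
$$|H_{t_j}(\mathbf 1_{\mathcal G^c}r_j)|^2\le e^{-2j}\big(\chi\cdot H_{t_j}\mathbf 1_{\{\varrho<\eta W/2\}}+H_{t_j}\mathbf 1_{\{|B|>R\}}\big). \tag{6.8}$$

Since $\sqrt{2t}\,(W+2\sqrt J)<\eta W/4$, concentration shows that $\mathbb P[\sqrt{2t}\,\|G\|_K\ge\eta W/4]\le\theta^2$. By (6.1), it follows that $\chi(B)\le\theta^2$ if $\varrho(B)\le\frac34\eta W$, and that $H_{t_j}\mathbf 1_{\{\varrho<\eta W/2\}}(B)\le\theta^2$ otherwise. The product in (6.8) is therefore at most $\theta^2$ everywhere. Moreover,
$$\mathbb E\,H_{t+t_j}\mathbf 1_{\{|B|>R\}}(G)\le\mathbb P[2|G|>R]\le\theta^2.$$
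Applying $H_t$ to (6.8) and integrating, we see that the $j$-th summand in (6.7) has $L^2$-norm at most $\sqrt2\,e^{-j}\theta$. Hence
$$\|(H_t\chi)\,b-B\,H_tx-H_ty\|_{L^2}\le4\theta. \tag{6.9}$$

#### Step 2: Passing to polynomials while keeping signs.

The following two lemmas hold on Euclidean spaces of any dimension.

**Lemma 6.3.** *For $\sigma,\delta\in(0,1]$, there is a linear map $\mathsf P$ from bounded functions to polynomials of degree at most $C\sigma^{-3/2}\log(2/(\sigma\delta))$ such that $\mathsf P1=1$ and*
$$\|H_\sigma z-\mathsf Pz\|_{L^4}\le\delta\|z\|_\infty.$$
*The bound also holds for vector-valued $z$, with $\mathsf P$ acting componentwise.*

**Lemma 6.4.** *Let $t>0$, $J\ge2$, and $0\le\phi\le1$. There is a vector-valued function $z$ with*
$$0\le H_t\phi-|H_{t/4}z|^2\le e^{-J}\qquad\text{and}\qquad\|z\|_\infty\le\exp(CJ\log^3J).$$

From now on, $\mathsf P$ is the map of Lemma 6.3 with $\sigma=t$ and $\delta=\theta$. Let $0\le\phi\le1$ and take $z$ from Lemma 6.4. A second application of Lemma 6.3, with $\sigma=t/4$ and $\delta=\theta\exp(-CJ\log^3J)$, gives a vector-valued polynomial $q$ with $\|H_{t/4}z-q\|_{L^4}\le\theta$.

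Since $\log(1/t)\le CJ$, both $q$ and the polynomials in the range of $\mathsf P$ have degree at most $d=Ct^{-3/2}J\log^3J$. As $W^2\ge m$, condition (2.2) ensures that $k\ge2d$. Using $|H_{t/4}z|\le1$ and Hölder's inequality, we get
$$\big\|\mathsf P\phi-|q|^2\big\|_{L^2}\le\theta+\theta+\theta(2+\theta)\le5\theta.$$
The inequality $[\mathsf P\phi]_-\le\big|\mathsf P\phi-|q|^2\big|$ holds everywhere, so Model 2.1 implies
$$\big(\mathbb E[\mathsf P\phi(\mathbf B)]_-^2\big)^{1/2}\le5\sqrt\Lambda\,\theta\qquad\text{whenever }0\le\phi\le1. \tag{6.10}$$

#### Step 3: The polynomials stay close to the cones.

Let $Z$ be one of the cones $X,Y$, and let $Z_1$ be its intersection with the cube $\{\|\cdot\|_\infty\le1\}$. Then $Z_1$ is a linear image of a bounded polyhedron defined by at most $M$ inequalities. This is clear for $\mathbb R^m$ and $\{0\}$. For the other two cones, we introduce variables $a_i$, $i\in\mathcal S^c$.

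- For $K$, project the set of all $(h,a)$ with $\|h\|_\infty\le1$, $|\langle\psi_i,h\rangle|\le a_i$, and $\langle v,h\rangle+\sum_ia_i\le0$ onto $h$.
- For $K^\circ$, map the set of all $(\tau,a)$ with $\tau\ge0$, $|a_i|\le\tau$, and $\|\tau v+\sum_ia_i\psi_i\|_\infty\le1$ to $\tau v+\sum_ia_i\psi_i$. This set is bounded because $\langle\tau v+\sum_ia_i\psi_i,x^*\rangle=\tau\|\Psi x^*\|_1$ and $\Psi x^*\ne0$.

We claim that every function $z$ with values in $Z$ and $\|z\|_\infty\le\Gamma$ satisfies
$$\big(\mathbb E\operatorname{dist}(\mathsf Pz(\mathbf B),Z)^2\big)^{1/2}\le10\sqrt\Lambda\,M^{5/2}\,\Gamma\theta. \tag{6.11}$$

To see this, write $\Gamma Z_1=\pi(Q)$ with $\pi$ linear and $Q=\{\xi\in\mathcal A:\lambda_i(\xi)\ge0\text{ for all }i\}$ bounded. Here $\mathcal A$ is the affine hull of $Q$, and there are at most $M$ affine functions $\lambda_i$. We discard those that vanish on $Q$ and normalize the others so that $\max_Q\lambda_i=1$. Averaging their maximizers gives $\xi_0\in Q$ with $\lambda_i(\xi_0)\ge1/M$ for all $i$. If no function remains, any $\xi_0\in Q$ will do.

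Let $\xi(B)\in Q$ be the preimage of $z(B)$ of minimal norm. Since $\mathsf P$ is linear and fixes constants, it commutes with affine maps. Thus, everywhere,
$$\mathsf P\xi\in\mathcal A,\qquad\pi(\mathsf P\xi)=\mathsf Pz,\qquad\lambda_i(\mathsf P\xi)=\mathsf P(\lambda_i\circ\xi).$$
With $\mu=M\sum_i[\mathsf P(\lambda_i\circ\xi)]_-$, the point $\xi'=(\mathsf P\xi+\mu\xi_0)/(1+\mu)$ lies in $Q$, and $\mathsf P\xi-\xi'=\mu(\xi'-\xi_0)$. Therefore
$$\operatorname{dist}(\mathsf Pz,Z)\le\mu\operatorname{diam}(\Gamma Z_1)\le2\sqrt M\,\Gamma\mu.$$
Now (6.11) follows from (6.10) with $\phi=\lambda_i\circ\xi$. No condition number of $\Psi$ enters this estimate.

#### Step 4: From approximate solutions to surjectivity.

By (6.9), Lemma 6.3, and Hölder's inequality, the polynomial
$$q_b=(\mathsf P\chi)\,b-B\,\mathsf Px-\mathsf Py$$
satisfies $\|q_b\|_{L^2}\le CM\Gamma\theta$. Its degree is at most $d+1\le k$. Furthermore,
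$$\operatorname{dist}\big((\mathsf P\chi)\,b,\ BX+Y\big)\le|q_b|+|B|\operatorname{dist}(\mathsf Px,X)+\operatorname{dist}(\mathsf Py,Y).$$
Let $\Delta$ be the sum of the left-hand side over all signed coordinate vectors $b$, evaluated at $\mathbf B$. Note that $\chi$ does not depend on $b$. From Model 2.1, (6.11), and $\mathbb E|\mathbf B|^2\le\Lambda M^2$, we obtain $\mathbb E\Delta\le C\Lambda M^{9/2}\Gamma\theta$. With $\kappa=\zeta/10$, Markov's inequality gives
$$\mathbb P\big[\Delta\ge\kappa/\sqrt M\big]\le\frac{C\Lambda M^6\sqrt J\,e^{-J}}{\varepsilon\zeta}\le\frac\zeta2,$$
provided that $C_0$ is large enough.

Next, by Jensen's inequality and the homogeneity of $\varrho$,
$$\|1-H_t\chi\|_{L^2}^2\le\mathbb P\big[\sqrt{1+3t}\,G\notin\mathcal E\big]\le p.$$
We may assume that $\Lambda p\le1$. Applying Model 2.1 to $1-\mathsf P\chi$ yields, again for large $C_0$,
$$\mathbb P[\mathsf P\chi(\mathbf B)<\kappa]\le\frac{\Lambda(\sqrt p+\theta)^2}{(1-\kappa)^2}\le\Lambda p+3\kappa+4\Lambda\theta\le\Lambda p+\frac\zeta2.$$

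Outside these two events, every signed coordinate vector has distance less than $1/\sqrt M$ from the convex cone $\mathbf BX+Y$. Suppose that this cone is not the whole space. Then there is a unit vector $\xi$ in its polar. Some signed coordinate vector $b$ satisfies $\langle\xi,b\rangle\ge1/\sqrt M$, so its distance from the cone is at least $1/\sqrt M$. This is a contradiction. ∎

### 6.4 Proofs of Proposition 2.3 and the Corollaries

*Proof of Proposition 2.3.* By Tchakaloff's theorem [BT06], there is a probability measure on $\mathbb R^m$ with at most $\binom{m+2k}{2k}$ atoms whose moments up to order $2k$ are Gaussian. For small $c=c(\alpha)$ and large $n$, the number of atoms is at most $(e(m+2k)/(2k))^{2k}\le\sqrt n$.

Draw the columns of $A$ independently from this measure, so that $A$ is $(k,1)$-dominated. If the atoms have masses $p_a$, the first column differs from all other columns with probability $\sum_ap_a(1-p_a)^{n-1}\le\sqrt n/n$. Otherwise, $Ae_j=Ae_1$ for some $j\ne1$, and $e_1$ is not the unique solution. ∎

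*Proof of Corollary 3.1.* The Gauss–Hermite rule with $k+1$ nodes has positive weights, has its nodes in $[-2\sqrt k,2\sqrt k]$, and is exact up to degree $2k+1$. We round its nodes and weights.

Let $q$ be a univariate polynomial of degree at most $k$. The normalized Hermite polynomials satisfy $h_j'=\sqrt j\,h_{j-1}$ and Cramér's bound $|h_j(a)|\le Ce^{a^2/4}$. Hence $|q'|\le e^{Ck}\|q\|_{L^2}$ within distance $1$ of the nodes. Rounding the nodes to $C(k+\log(2mn))$ binary digits therefore increases the quadrature sum of $q^2$ by a factor of at most $1+1/(4mn)$.

Let $\nu=\lceil C\log(2kmn)\rceil$. Round all weights except a largest one down to multiples of $2^{-\nu}$, each by at most $2^{1-\nu}$, and add the deficit to the remaining weight. No weight grows by more than the factor $1+2k(k+1)2^{-\nu}\le1+1/(4mn)$. Applying these bounds to one variable at a time shows that a matrix with independent entries from the rounded law is $(k,e^{1/2})$-dominated.

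Since $\mathbb E[q(A)^2]$ involves only moments of order at most $2k$, it is enough that the entries are $2k$-wise independent. To generate them, evaluate a uniformly random polynomial of degree less than $2k$ over $\mathbb F_{2^\nu}$ at $mn$ distinct points, and map the field elements to nodes according to the rounded weights. This uses $2k\nu$ bits. All steps, including root isolation for the Hermite polynomial, take time polynomial in $k$ and $\nu$. The last assertion follows from (2.2). ∎

*Proof of Corollary 3.2.* Take $\Lambda=2$, $u=3$, and $\zeta=1/4$, so that $\Lambda e^{-u^2/2}+\zeta<1/2$. For each $m<n$, choose the least $k$ satisfying (2.2). The matrix of Corollary 3.1 then uses $O(\log^4(N+n))$ bits. For every value of these bits, decide by linear programming whether $K\cap\ker A=\{0\}$.

Let $\hat m$ be the least $m<n$ for which at least half of these tests succeed, and let $\hat m=n$ if there is none. Theorem 2.2(i) gives $\hat m\le(1+\varepsilon)^2(w+3)^2+2$. Theorem 2.2(ii), or $w\le\sqrt n$ if $\hat m=n$, gives $\sqrt{\hat m}+3\ge(1-\varepsilon)w$. Hence $\mathcal M_\varepsilon=(\sqrt{\hat m}+3)^2/(1-\varepsilon)^2$ satisfies both bounds. ∎

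## Appendix A: Proofs of Auxiliary Results

### A.1 Proof of Lemma 6.2

We first show that every smooth $X$-valued function $z$ that is bounded and has bounded derivatives satisfies
$$\|\operatorname{div}z\|_{L^2}^2\le34\big(W^2\|z\|_{L^2}^2+\|\nabla z\|_{L^2}^2\big). \tag{A.1}$$
In both configurations, we regard functions of $B$ as functions of $A\in\mathbb R^{m\times n}$ and write $\partial_{li}=\partial/\partial A_{li}$. For $\mathbb R^n$-valued $h$, define $(\mathsf Ch)_l=\sum_i(A_{li}-\partial_{li})h_i$ for $l\le m$. Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$\|\mathsf Ch\|_{L^2}^2=m\|h\|_{L^2}^2+\mathbb E\sum_{l,i,i'}\partial_{li}h_{i'}\,\partial_{li'}h_i\le m\|h\|_{L^2}^2+\|\nabla h\|_{L^2}^2. \tag{A.2}$$

In (S), $\operatorname{div}$ is the adjoint of $\mathsf C$. By (A.2), it maps the Hermite chaos of order $j$ to that of order $j-1$ with squared norm at most $m+j-1$. Summing over $j$ gives $\|\operatorname{div}z\|_{L^2}^2\le m\|z\|_{L^2}^2+\|\nabla z\|_{L^2}^2$, which implies (A.1).

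In (F), we have $\operatorname{div}z=Az-\mathsf Cz$. Put $F=\frac14[\|A\|_K-W]_+^2$. Since $z$ takes values in $K$, we have $|Az|^2\le(2W^2+8F)|z|^2$. Concentration gives $\mathbb Ee^{F(G)}\le2$. The entropy inequality and the Gaussian logarithmic Sobolev inequality [Led01] then yield
$$\mathbb E[F|z|^2]\le\operatorname{Ent}(|z|^2)+\log(2)\|z\|_{L^2}^2\le2\|\nabla z\|_{L^2}^2+\|z\|_{L^2}^2.$$
Thus $\|Az\|_{L^2}^2\le10W^2\|z\|_{L^2}^2+16\|\nabla z\|_{L^2}^2$. Together with (A.2), this proves (A.1).

Finally, apply (A.1) to $z=H_sx(B+\sqrt\tau\,\cdot)$ to obtain
$$\tau H_\tau|\operatorname{div}H_sx|^2\le34\big(W^2H_\tau|H_sx|^2+\tau H_\tau|\nabla H_sx|^2\big).$$
By (6.4), both $|H_sx|^2$ and $s|\nabla H_sx|^2$ are at most $H_s|x|^2$. ∎

### A.2 Proof of Lemma 6.3

Let $\Pi_j$ be the projection onto the Hermite chaos of order $j$, and let $T_\rho=\sum_j\rho^j\Pi_j$. By complex hypercontractivity [Wei79, Epp89], $T_\rho$ is a contraction on Gaussian $L^4$, in every dimension, whenever $\rho\in\mathbb C$ satisfies $|1-\rho^2|\le2(1-|\rho|^2)$. For $|\rho|<1$, this condition is equivalent to $|\arg\frac{1+\rho}{1-\rho}|\le\pi/3$.

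Define an analytic function $\varphi$ on the unit disc by
$$\frac{1+\varphi(\omega)}{1-\varphi(\omega)}=\Big(\frac{1+\omega}{1-\omega}\Big)^{2/3}.$$
It takes values in the above region, has real Taylor coefficients, and vanishes at $0$. On polynomials, expand $T_{\varphi(\omega)}=\sum_j\omega^jV_j$. Then $V_j$ is a real linear combination of $\Pi_0,\dots,\Pi_j$, with $V_01=1$ and $V_j1=0$ for $j\ge1$. Cauchy's estimate gives $\|V_j\|_{L^4\to L^4}\le1$. By density, these statements extend to all of $L^4$.

Let $\rho=(1+\sigma)^{-1/2}$, so that $H_\sigma z=T_\rho[z(\cdot/\rho)]$. Choose $\omega\in(0,1)$ with $\varphi(\omega)=\rho$. Then
$$1-\omega\ge\Big(\frac{1-\rho}{1+\rho}\Big)^{3/2}\ge\Big(\frac\sigma6\Big)^{3/2}.$$
Set $\mathsf Pz=\sum_{j\le d}\omega^jV_j[z(\cdot/\rho)]$. The omitted part of the series has operator norm at most $\omega^d/(1-\omega)$, which is at most $\delta$ for $d$ of the stated size. The same $L^4\to L^4$ bound holds for vector-valued $f$: apply it to $\langle f,g\rangle$ and average the fourth powers over an independent Gaussian vector $g$. ∎

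### A.3 Proof of Lemma 6.4

We begin with a way of making a factor smoother. Suppose that $|z|^2\le e^E$ with $E\ge0$, and that $|H_\sigma z|\le1$. We claim that for $\tau>\sigma'>0$ and $F>0$, there is a function $z'$ with
$$0\le H_\tau|H_\sigma z|^2-|H_{\sigma'}z'|^2\le e^{-F},\qquad|z'|^2\le\exp\Big(\frac{\sigma'}{\sigma}\cdot\frac{\tau+\sigma}{\tau-\sigma'}\,(E+F)\Big). \tag{A.3}$$
To this end, let $I=(E+F)(\tau+\sigma)/\sigma$ and
$$z'=\Big(\sqrt{\tau^i/i!}\;\nabla^iH_{\tau-\sigma'+\sigma}z\Big)_{0\le i\le I}.$$
By (6.4), the difference in (A.3) equals
$$\sum_{i>I}\frac{\tau^i}{i!}|\nabla^iH_{\tau+\sigma}z|^2\le\Big(\frac{\tau}{\tau+\sigma}\Big)^IH_{\tau+\sigma}|z|^2\le e^{-F}.$$
Again by (6.4),
$$|z'|^2\le\Big(\frac{\tau}{\tau-\sigma'}\Big)^IH_{\tau-\sigma'}|H_\sigma z|^2\le\exp\Big(\frac{I\sigma'}{\tau-\sigma'}\Big).$$
This proves (A.3).

Now set $r=\lceil\log_2(2J)\rceil$, $\beta=1/(4r)$, and $\delta_j=2^{-2^j-1}$. Define $E_0=0$ and $E_{j+1}=2e^{1/r}(E_j+4\cdot2^j)+1$. We show by induction on $j$ that, for all $t>0$ and $0\le\phi\le1$, there is a function $z$ with
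$$0\le H_t\phi-|H_{\beta^2t}z|^2\le\delta_j,\qquad|z|^2\le e^{E_j}. \tag{A.4}$$

For $j=0$, take $z=H_{(1-\beta^2)t}\sqrt\phi$. The difference is then the variance of a random variable with values in $[0,1]$, which is at most $1/4$.

For the induction step, put $t'=(1-\beta)t/2$ and $\sigma=\beta^2t'$. Two applications of (A.4) give
$$H_{t'}\phi=|H_\sigma z_1|^2+\delta_j\phi_1,\qquad H_{t'}\phi_1=|H_\sigma z_2|^2+\delta_j\phi_2,$$
with $0\le\phi_1,\phi_2\le1$. In particular, $|H_\sigma z_1|,|H_\sigma z_2|\le1$, and
$$H_t\phi=H_{t-t'}|H_\sigma z_1|^2+\delta_jH_{\beta t}|H_\sigma z_2|^2+\delta_j^2H_{\beta t}\phi_2.$$
Apply (A.3) to the first two terms, with $\sigma'=\beta^2t$ and $F=\log(2/\delta_j^2)\le4\cdot2^j$. In both cases $\tau\ge\beta t$, so
$$\frac{\sigma'}{\sigma}\cdot\frac{\tau+\sigma}{\tau-\sigma'}\le\frac{2(1+\beta)}{(1-\beta)^2}\le2e^{1/r}.$$
The function $z=(z_1',\sqrt{\delta_j}\,z_2')$ thus satisfies $|z|^2\le e^{E_{j+1}}$. It leaves a remainder between $0$ and $2e^{-F}+\delta_j^2=\delta_{j+1}$. This proves (A.4).

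The recursion gives $E_{j+1}/2^{j+1}\le e^{1/r}(E_j/2^j+5)$. Hence $E_r\le5er2^r\le CrJ$, while $\delta_r\le e^{-J}/2$. Apply (A.4) with $j=r$ at time $t/2$, and then (A.3) with $\tau=t/2$, $\sigma=\beta^2t/2$, $\sigma'=t/4$, and $F=J+1$. The total remainder lies between $0$ and $\delta_r+e^{-J-1}\le e^{-J}$. The resulting function is bounded by $\exp(C\beta^{-2}rJ)\le\exp(CJ\log^3J)$. ∎
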